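\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE \bf
Functional Incentives with Farsighted Followers:\\
How Much Competition Bilinear Incentives Need}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much competition can replace the assumption of a myopic follower in the linear-quadratic theory of functional incentives.
Followers with heterogeneous costs and discount factors, known to one another, play a finite-horizon game under a common bilinear incentive that would stabilize an equilibrium of the plant if they were myopic.
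Let $n$ be the plant order and $\tau$ the peak complementary sensitivity of the myopic loop.
Call a market safe if its pure subgame-perfect equilibrium is unique and the state energy is bounded uniformly in the horizon.
If $\tau<1$, every market is safe.
Otherwise, the effective number of followers (the inverse Herfindahl index) that guarantees safety for all discount factors lies between $\tau^2$ and $\lceil 32n\tau^2\rceil$.
In the worst case over plants and incentives, the upper bound is tight up to an absolute constant.
In particular, no fixed number of competitors suffices.
For every $M\geq3$ there is an open-loop stable plant of order $O(M)$ on which $M$ identical followers, facing the myopically optimal incentive, make the state exponentially large in their unique equilibrium.
\end{abstract}

\section{Introduction}

An operator who does not own the actuators of a system has to buy its control input.
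Matt, Bolognani, and D\"orfler~\cite{matt} propose to do this with a \emph{functional incentive}: the operator (the \emph{leader}) fixes a state-dependent payment rule, and the owner of the actuator (the \emph{follower}) closes the feedback loop in pursuit of profit.
For a linear plant, a quadratic cost, and a price that is linear in the state, they show that a myopic follower acts as a proportional controller whose gain the leader can tune.

\subsection*{Myopic vs.\ Farsighted Followers}

A follower who is paid to remove an error earns more when the error is large.
If it looks ahead, it may withhold effort or even excite the plant.
Strategic followers and multiple followers are both left open in~\cite{matt}.

The two questions belong together, because the usual justification for myopic behavior is competition.
A small follower bears the whole cost of manipulating the state and shares the proceeds with its rivals.
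One therefore expects the myopic model to be accurate once there are enough followers.
A leader who relies on this argument for stability needs to know how many are enough, over contracts of any length and without knowing how patient the followers are.

A small-gain argument suggests the answer $\tau^2$, where $\tau$ is the peak complementary sensitivity of the myopic loop.
We show that for $\tau>1$ the worst-case answer has order $n\tau^2$, where $n$ is the plant order.
The extra factor arises because the followers react to one another through the state.
Each mode of the plant can add a small phase shift to this reaction, and the shifts accumulate.

\subsection*{Other Related Work}

\paragraph{Incentive design}
The control-theoretic study of incentives goes back to work such as~\cite{ho}, and adaptive schemes learn the followers' preferences online~\cite{ratliff}.
Zhang et al.~\cite{zhang} implement the social optimum of a linear-quadratic game as an open-loop Nash equilibrium, using individual, time-varying incentives.
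G\"u\c{c}l\"u et al.~\cite{guclu} study a non-myopic follower who manipulates a learning leader.
Here the incentive is fixed and common to all followers, and the followers use feedback strategies.

\paragraph{Competitive limits of dynamic games}
Our game is a multi-dimensional relative of the sticky-price oligopoly of Fershtman and Kamien~\cite{fershtman}, whose many-firm limit was studied by Dockner~\cite{dockner}.
The price there is a scalar state, so the effect of plant order does not appear.
Fudenberg and Levine~\cite{fudenberg} point out that closed-loop equilibria with many players need not be close to open-loop ones.
Non-asymptotic and uniform-in-time mean-field estimates are available under monotonicity assumptions~\cite{cirant,redaelli}, which we do not make.
Finite-horizon feedback equilibria obey coupled Riccati recursions~\cite{basar}.
Their solvability is commonly assumed, and they need not converge~\cite{salizzoni}.
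For our class of games we prove solvability and horizon-uniform bounds from a condition on the data, and we show that this condition has the right order.

\paragraph{Gain bounds for linear systems}
The gain of a stable, strictly proper, time-invariant system is at most twice the sum of its Hankel singular values~\cite{glover}.
We need a time-varying counterpart.
Closely related are the matrix-weighted embedding theorem of Culiuc and Treil~\cite{culiuc} and the bound for matrix-weighted Hardy operators in~\cite{hardy}, which is linear in the dimension.
We include a short proof of the version we use (Lemma~\ref{lem:hankel}) and claim no novelty for it.
The link between $\tau$ and unstable eigenvalues comes from quantized control~\cite{elia,fu}.

\subsection*{Contributions}

Our results concern pure subgame-perfect equilibria of finite-horizon games in which the followers know one another's parameters and the myopic loop is stable.

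\begin{itemize}
\item \textbf{Problem formulation.}
We extend the model of~\cite{matt} to competing farsighted followers and define the competition threshold of an incentive (Section~\ref{sec:setup}).

\item \textbf{The competition threshold.}
In Section~\ref{sec:lq} we prove the following.
\begin{enumerate}
\item If $\tau<1$, no competition is needed. Otherwise the threshold lies between $\tau^2$ and $\lceil32n\tau^2\rceil$.
\item Beyond the upper bound, the relative error of the myopic prediction is at most a multiple of the Herfindahl index. The multiple depends only on $\tau$.
\end{enumerate}
For single-input plants we also prove:
\begin{enumerate}\setcounter{enumi}{2}
\item The factor $n$ cannot be removed, even for open-loop stable plants under the myopically optimal incentive.
\item For a stabilizable unstable plant, the smallest threshold over bilinear incentives is the squared product of the moduli of the unstable eigenvalues, up to a factor $O(n)$.
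\end{enumerate}
\end{itemize}

\section{Problem Setup}
\label{sec:setup}

We take the leader's reference to be an equilibrium of the uncontrolled plant and place it at the origin.
Finitely many followers supply inputs $u_{i,k}\in\R^m$, and the state $x_k\in\R^n$ obeys
\begin{equation}
x_{k+1}=Ax_k+Bu_k,\qquad u_k={\textstyle\sum_i}\,u_{i,k}.
\end{equation}
The leader fixes $\Theta\in\R^{n\times m}$ and pays $x_k^\top\Theta u_{i,k}$ to follower $i$ at each stage $k=0,\dots,N-1$.
With $Q\succ0$, the leader's cost is
\[
J_N=\sum_{k=0}^{N-1}\bigl(x_k^\top Qx_k+x_k^\top\Theta u_k\bigr).
\]

\begin{assumption}[Farsighted Followers]
\label{ass:followers}
Follower $i$ has a cost matrix $R_i\succ0$ and a discount factor $\gamma_i\in[0,1]$.
At stage $t$ it seeks to maximize
\[
\sum_{k=t}^{N-1}\gamma_i^{k-t}\bigl(x_k^\top\Theta u_{i,k}-u_{i,k}^\top R_iu_{i,k}\bigr),
\]
where $0^0=1$.
The followers know all parameters, move simultaneously, and observe the state and all past inputs.
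\end{assumption}

An \emph{equilibrium} is a subgame-perfect equilibrium in pure strategies.
Strategies may be arbitrary functions of the history.

We fix an aggregate cost matrix $R\succ0$.
A \emph{market} is a finite list of pairs $(R_i,\gamma_i)$ with $\sum_iR_i^{-1}=R^{-1}$.
If all $\gamma_i$ vanish, every market behaves like the single myopic follower of~\cite{matt}:
\[
u_k=Kx_k,\qquad K=\tfrac12R^{-1}\Theta^\top,\qquad A_\Theta=A+BK.
\]
We write $u^0$ for this myopic input sequence.

\begin{assumption}[Nominal Stability]
\label{ass:stable}
The matrix $A_\Theta$ is Schur stable.
\end{assumption}

The \emph{peak complementary sensitivity} of the myopic loop is
\begin{equation}
\tau=\max_{|z|=1}\bigl\|R^{1/2}K(zI-A_\Theta)^{-1}BR^{-1/2}\bigr\|.
\end{equation}
The \emph{shares} and the \emph{concentration} of a market are
\begin{equation}
S_i=R^{1/2}R_i^{-1}R^{1/2},\qquad h=\bigl\|{\textstyle\sum_i}S_i^2\bigr\|.
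\end{equation}
The shares sum to $I$, so $h\leq1$.
For scalar shares, $h$ is the Herfindahl index.
For $M$ followers with equal costs, $h=1/M$.

A market is \emph{safe} if the game has exactly one equilibrium for every $N$ and $x_0$, and the equilibrium paths satisfy
\[
\sup_N\ \sum_{k=0}^{N-1}|x_k|^2<\infty\quad\text{for every }x_0 .
\]
The \emph{competition threshold} $M^\star(\Theta)$ is the least integer $M\geq1$ such that every market with $h\leq1/M$ is safe.
To use the threshold, the leader needs to know $R$ and a bound on $h$.
Individual costs and discount factors are not needed.

Throughout, $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|$ is the $\ell_2$ norm of a sequence or the induced norm of a matrix.

\section{The Linear-Quadratic Case with Competing Followers}
\label{sec:lq}

Our main result locates the competition threshold.

\begin{theorem}[Competition Threshold]
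\label{thm:main}
Let Assumptions~\ref{ass:followers} and~\ref{ass:stable} hold.
\begin{enumerate}
\item[(a)] If $\tau<1$, then $M^\star(\Theta)=1$.
\item[(b)] If $\tau\geq1$, then $\tau^2\leq M^\star(\Theta)\leq\lceil32n\tau^2\rceil$.
\item[(c)] For every $n\geq1$ and $\bar\tau>1$, there are a single-input plant of order at most $n$ and an incentive satisfying Assumption~\ref{ass:stable} with $\tau<\bar\tau$ and $M^\star(\Theta)\geq n\bar\tau^2/87$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) follow from Propositions~\ref{prop:small}--\ref{prop:upper}.
Part (c) is proved in Section~\ref{sec:single}.
By the small-gain theorem, case (a) occurs only if $A$ is Schur stable.

In all proofs we rescale the input so that $R=I$.
Then $S_i=R_i^{-1}$ and $\Theta=2K^\top$.
Define
\[
y_k=Kx_k,\qquad v_{i,k}=u_{i,k}-S_iy_k,\qquad v_k={\textstyle\sum_i}v_{i,k}.
\]
Thus $v_{i,k}$ is the departure of follower $i$ from its myopic response.
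The dynamics become
\begin{equation}
x_{k+1}=A_\Theta x_k+Bv_k,
\label{eq:nominal}
\end{equation}
and the stage profit of follower $i$ is
\begin{equation}
y_k^\top S_iy_k-v_{i,k}^\top S_i^{-1}v_{i,k}.
\label{eq:profit}
\end{equation}
From a zero initial state, \eqref{eq:nominal} satisfies $\|y\|\leq\tau\|v\|$ on every time window, and $\tau$ is the least such constant.

Set $P_{i,N}=0$.
Given the matrices $P_{i,k+1}$, let
\[
Z_k={\textstyle\sum_i}\gamma_iS_iB^\top P_{i,k+1}.
\]
Call stage $k$ \emph{regular} if $I-Z_kB$ is invertible and $\gamma_iB^\top P_{i,k+1}B\prec S_i^{-1}$ for all $i$.
In that case define
\begin{align}
A_k&=(I-BZ_k)^{-1}A_\Theta,\nonumber\\
L_{i,k}&=\gamma_iS_iB^\top P_{i,k+1}A_k,\label{eq:recursion}\\
P_{i,k}&=K^\top S_iK-L_{i,k}^\top S_i^{-1}L_{i,k}+\gamma_iA_k^\top P_{i,k+1}A_k.\nonumber
\end{align}
These definitions imply $A_k=A_\Theta+B\sum_iL_{i,k}$ and
\begin{equation}
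P_{i,k}=K^\top S_iK+\gamma_i(A_k-BL_{i,k})^\top P_{i,k+1}A_k.
\label{eq:envelope}
\end{equation}
The next lemma is the usual backward induction~\cite{basar}.

\begin{lemma}[Equilibrium Recursion]
\label{lem:recursion}
If stages $t,\dots,N-1$ are regular, every subgame starting at $t$ has exactly one equilibrium.
In it, $v_{i,k}=L_{i,k}x_k$ and $x_{k+1}=A_kx_k$, and follower $i$ earns $x_t^\top P_{i,t}x_t\geq0$.
\end{lemma}
\begin{proof}
Suppose the claim holds from stage $k+1$ on.
The equilibria from stage $k$ then correspond to the Nash equilibria of the one-shot game whose payoffs are \eqref{eq:profit} plus $\gamma_ix_{k+1}^\top P_{i,k+1}x_{k+1}$.
By regularity, these payoffs are strictly concave in each follower's own action.
The Nash equilibria are therefore the solutions of
\begin{equation}
v_{i,k}=\gamma_iS_iB^\top P_{i,k+1}x_{k+1}\quad\text{for all }i.
\label{eq:foc}
\end{equation}
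Substitution into \eqref{eq:nominal} gives $(I-BZ_k)x_{k+1}=A_\Theta x_k$.
Since $\det(I-BZ_k)=\det(I-Z_kB)\neq0$, there is exactly one solution, and it is given by \eqref{eq:recursion}.
The payoff is nonnegative because $v_{i,k}=0$ is available.
\end{proof}

\subsection{The multi-dimensional case}

We begin with the regime in which market structure does not matter.

\begin{proposition}[Safety without Competition]
\label{prop:small}
If $\tau<1$, every market is safe.
\end{proposition}
\begin{proof}
Suppose stages $t,\dots,N-1$ are regular, and consider an equilibrium path from stage $t$.
Put $V_{i,k}=x_k^\top P_{i,k}x_k\geq0$.
The profit \eqref{eq:profit} equals $V_{i,k}-\gamma_iV_{i,k+1}\geq V_{i,k}-V_{i,k+1}$.
Since $\sum_iS_i=I$, the Cauchy--Schwarz inequality gives $|v_k|^2\leq\sum_iv_{i,k}^\top S_i^{-1}v_{i,k}$.
Summing over $i$ and $k$ yields
\begin{equation}
0\leq{\textstyle\sum_i}V_{i,t}\leq\|y\|^2-\|v\|^2.
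\label{eq:total}
\end{equation}
If $x_t=Ba$, then $\|y\|^2\leq\tau^2(|a|^2+\|v\|^2)$.
Hence the matrices $Y_i=\gamma_iB^\top P_{i,t}B\succeq0$ satisfy $\sum_iY_i\preceq\tau^2I$.
It follows that $Y_i\prec I\preceq S_i^{-1}$ and
\[
\|Z_{t-1}B\|=\bigl\|{\textstyle\sum_i}S_iY_i\bigr\|
\leq\sqrt h\,\bigl\|{\textstyle\sum_i}Y_i^2\bigr\|^{1/2}\leq\tau^2<1 .
\]
So stage $t-1$ is regular, and by induction all stages are.

On the path from $x_0$, \eqref{eq:total} gives $\|v\|\leq\|y\|\leq\|u^0\|+\tau\|v\|$.
Thus $\|v\|$ is bounded uniformly in $N$.
By \eqref{eq:nominal} and Assumption~\ref{ass:stable}, so is $\|x\|$.
\end{proof}

\begin{proposition}[Necessary Competition]
\label{prop:lower}
If the market of $M$ identical followers is safe for every common discount factor $\gamma\in[0,1]$, then $M\geq\tau^2$.
\end{proposition}
\begin{proof}
Here $S_i=I/M$.
By symmetry we may write $P_{i,k}=P_k/M$, so that $Z_k=\gamma B^\top P_{k+1}/M$.
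We claim that
\begin{equation}
\gamma B^\top P_{k+1}B\prec MI\quad\text{for all $k$ and all }\gamma\in[0,1].
\label{eq:belowM}
\end{equation}
This inequality makes stage $k$ regular.

Suppose it holds at all stages after $k$.
Then $P_{k+1}$ is continuous in $\gamma$.
If it failed at stage $k$, the largest eigenvalue of $\gamma B^\top P_{k+1}B$ would equal $M$ for some $\gamma$.
For that $\gamma$, the one-shot payoffs are still concave and $I-Z_kB$ is singular.
At $x_k=0$, every $v$ in its kernel gives a solution $v_{i,k}=v/M$ of \eqref{eq:foc}.
The game of length $N-k$ would have infinitely many equilibria, contrary to safety.
This proves \eqref{eq:belowM}.

Now take $\gamma=1$ and fix $x$.
The function
\[
\Gamma(d)=|Kx|^2-M|d|^2+(A_\Theta x+Bd)^\top P_{k+1}(A_\Theta x+Bd)
\]
is concave by \eqref{eq:belowM}.
By \eqref{eq:foc}, it is stationary at the equilibrium departure $v$.
Hence, for every $d$,
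\[
x^\top P_kx=\Gamma(v)+(M-1)|v|^2\geq\Gamma(d).
\]
Sum this inequality along $x_{k+1}=A_\Theta x_k+Bd_k$ with $x_0=0$.
We obtain $\|y\|^2\leq M\|d\|^2$ for every input sequence and every horizon, so $\tau^2\leq M$.
\end{proof}

For sufficiency we must bound the response of the rivals to an arbitrary deviation.
The equilibrium conditions directly bound only their response after the deviation has ended.
The following lemma bridges this gap, and it is where the plant order enters.
Its proof adapts the Bellman function with a parameter used in~\cite{culiuc}, an idea credited there to Nazarov; see also~\cite{hardy}.

\begin{lemma}[Gain from Hankel Blocks]
\label{lem:hankel}
Let $\mathcal G$ be a finite, strictly block lower triangular matrix.
Let $\mathcal H_k$ be its submatrix with block rows $\geq k$ and block columns $<k$.
If every $\mathcal H_k$ has rank at most $n$ and norm at most $\sigma$, then $\|\mathcal G\|\leq4n\sigma$.
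\end{lemma}
\begin{proof}
Fix an input $d$ and $\omega\geq0$, and define
\[
\Phi_k=\max_e\bigl[2\langle d_{<k},e\rangle-\|e\|^2-\omega^2\|\mathcal H_ke\|^2\bigr].
\]
Then $0\leq\Phi_k\leq\|d\|^2$.
The maximizer is $e^k=(I+\omega^2\mathcal H_k^\top\mathcal H_k)^{-1}d_{<k}$.
Let $r_k(\omega)$ be the first block of $\mathcal H_ke^k$.
Using $(e^k,0)$ as a candidate in $\Phi_{k+1}$ gives $\Phi_{k+1}\geq\Phi_k+\omega^2|r_k(\omega)|^2$.
Therefore
\begin{equation}
{\textstyle\sum_k}|\omega\,r_k(\omega)|^2\leq\|d\|^2 .
\label{eq:ridge}
\end{equation}

We now recover $r_k(0)=(\mathcal Gd)_k$.
Let $\sigma_j$ be the nonzero singular values of $\mathcal H_k$.
Then $r_k$ is a combination of the functions $(1+\sigma_j^2\omega^2)^{-1}$ with constant vector coefficients.
Put
\[
b(\omega)=\prod_j\frac{1+\ii\sigma_j\omega}{1-\ii\sigma_j\omega}=e^{\ii\phi_k(\omega)},
\]
where $\phi_k(\omega)=2\sum_j\arctan(\sigma_j\omega)$.
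Each function $(2b-b^2)/(1+\sigma_j^2\omega^2)$ is analytic in the closed upper half-plane, vanishes at infinity, and equals $1$ at $0$.
Its principal-value integral against $d\omega/\omega$ over $\R$ is therefore $\ii\pi$.
Taking imaginary parts gives
\[
r_k(0)=\frac2\pi\int_0^\infty\omega\,r_k(\omega)\,
\frac{2\sin\phi_k-\sin2\phi_k}{\omega^2}\,d\omega .
\]
For $\phi\geq0$ we have $|2\sin\phi-\sin2\phi|\leq\min(\phi^3,3)$.
Moreover, $0\leq\phi_k(\omega)\leq2n\sigma\omega$.
Minkowski's inequality and \eqref{eq:ridge} yield
\[
\|\mathcal Gd\|\leq\frac{4n\sigma}{\pi}\,\|d\|\int_0^\infty\frac{\min(\phi^3,3)}{\phi^2}\,d\phi .
\]
The last integral equals $\tfrac32\cdot3^{2/3}<\pi$.
\end{proof}

\begin{proposition}[Sufficient Competition]
\label{prop:upper}
Every market with $32nh\tau^2\leq1$ is safe.
In the coordinates where $R=I$, its equilibrium path satisfies, for all $N$ and $x_0$,
\begin{equation}
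\|v\|\leq2h\tau\|y\|,\qquad\|y\|\leq\tfrac{16}{15}\|u^0\|,
\label{eq:bounds}
\end{equation}
and consequently $\|u-u^0\|\leq3h\tau(1+\tau)\|u^0\|$.
\end{proposition}
\begin{proof}
For a set $\mathcal I$ of followers, write $v_{\mathcal I}=\sum_{i\in\mathcal I}v_i$.
We prove the following statement by backward induction on $t$.
\begin{quote}
$(\mathrm H_t)$ Stages $t,\dots,N-1$ are regular.
Every equilibrium path that starts at a stage $k\geq t$, from any state, satisfies $\|v_{\mathcal I}\|\leq2h\tau\|y\|$ for all $\mathcal I$.
\end{quote}
Statement $(\mathrm H_N)$ is vacuous.
Assume $(\mathrm H_{t+1})$.

\emph{Step 1: Response to a disturbance.}
For an input $d=(d_t,\dots,d_{N-1})$, let $x_t=0$, $x_{t+1}=Bd_t$, and
\[
x_{k+1}=A_kx_k+Bd_k\qquad(k>t).
\]
Define strictly block lower triangular matrices by
\[
(\mathcal Yd)_k=Kx_k,\qquad
(\mathcal G_{\mathcal I}d)_k={\textstyle\sum_{i\in\mathcal I}}L_{i,k}x_k,
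\]
with zero output at $k=t$.
Let $g=\max_{\mathcal I}\|\mathcal G_{\mathcal I}\|$, which is finite.
Since $A_k=A_\Theta+B\sum_iL_{i,k}$, we have $\|\mathcal Y\|\leq\tau(1+g)$.

If $d$ vanishes from a stage $k>t$ on, the trajectory from $k$ on is an equilibrium path.
By $(\mathrm H_{t+1})$, the Hankel blocks of $\mathcal G_{\mathcal I}$ have norm at most $2h\tau^2(1+g)$.
They factor through $x_k$, so their rank is at most $n$.
Lemma~\ref{lem:hankel} gives
\[
g\leq8nh\tau^2(1+g)\leq\tfrac14(1+g).
\]
Hence $g\leq\frac13$ and $\|\mathcal Y\|\leq\frac43\tau$.

\emph{Step 2: The system seen by one follower.}
Replace $A_k$ by $A_k-BL_{i,k}$ in Step 1.
The map from the input to $y$ becomes
\[
\mathcal T_i=\mathcal Y(I+\mathcal G_{\{i\}})^{-1},\qquad\|\mathcal T_i\|\leq2\tau .
\]
Let $\mathcal T_i(\zeta)$ be the matrix polynomial with blocks $\zeta^{l-k}(\mathcal T_i)_{lk}$ for $l>k$.
For $|\zeta|=1$ it is unitarily similar to $\mathcal T_i$.
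The maximum principle gives $\|\mathcal T_i(\gamma_i)\|\leq2\tau$.
Define
\[
\mathcal W_{\mathcal I}={\textstyle\sum_{i\in\mathcal I}}\,S_i\,\mathcal T_i(\gamma_i)^\top S_i,
\]
where $S_i$ acts stage by stage.
For any two sequences $d,d'$,
\[
|\langle d,\mathcal W_{\mathcal I}d'\rangle|
\leq2\tau{\textstyle\sum_i}\|S_id\|\|S_id'\|\leq2h\tau\|d\|\|d'\|.
\]
Thus $\|\mathcal W_{\mathcal I}\|\leq2h\tau$.

Let $k\geq t$.
Iterating \eqref{eq:envelope} along an equilibrium path from stage $k+1$ gives
\[
\gamma_iB^\top P_{i,k+1}x_{k+1}=\sum_{l>k}\gamma_i^{l-k}(\mathcal T_i)_{lk}^\top S_iy_l .
\]
With $y$ extended by zero to earlier stages, this implies
\begin{equation}
{\textstyle\sum_{i\in\mathcal I}}\gamma_iS_iB^\top P_{i,k+1}x_{k+1}=(\mathcal W_{\mathcal I}y)_k .
\label{eq:adjoint}
\end{equation}

\emph{Step 3: Closing the induction.}
Consider the equilibrium path from $x_{t+1}=Ba$.
By Step 1, it has $\|y\|\leq\frac43\tau|a|$.
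Equation \eqref{eq:adjoint} gives
\[
|Z_tBa|\leq\tfrac83h\tau^2|a|\leq\tfrac1{12}|a|,
\]
so $I-Z_tB$ is invertible.
By \eqref{eq:profit} and $\|S_i\|^2\leq h$,
\[
a^\top B^\top P_{i,t+1}Ba\leq\|S_i\|\|y\|^2
\leq\frac{|a|^2}{18\|S_i\|}\leq\frac{a^\top S_i^{-1}a}{18}.
\]
Stage $t$ is therefore regular.
By \eqref{eq:foc} and \eqref{eq:adjoint}, on any equilibrium path starting at or after $t$, the sequence $v_{\mathcal I}$ is a restriction of $\mathcal W_{\mathcal I}y$.
This proves $(\mathrm H_t)$.

Finally, on the path from $x_0$,
\[
\|y-u^0\|\leq\tau\|v\|\leq2h\tau^2\|y\|\leq\tfrac1{16}\|y\|.
\]
This gives \eqref{eq:bounds}, and the bound on $u-u^0=v+(y-u^0)$ follows.
The state energy is bounded uniformly in $N$ by \eqref{eq:nominal}.
\end{proof}

The plant order appears in the hypothesis of Proposition~\ref{prop:upper}, but the error bound is free of it.
The same is true for the leader's cost.

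With myopic followers the total stage payment is $2u_k^\top Ru_k$.
For stabilizable $(A,B)$, let $X$ and $K^\star$ be the Riccati solution and the gain of the infinite-horizon LQR problem with weights $(Q,2R)$.
Then $\Theta^\star=2K^{\star\top}R$ minimizes the leader's infinite-horizon cost against myopic followers, and the minimum is $x_0^\top Xx_0$.
We call $\Theta^\star$ the \emph{myopically optimal} incentive.

\begin{corollary}[Leader Cost under Competition]
\label{cor:cost}
Let $\Theta=\Theta^\star$, $\beta=\|R^{-1/2}B^\top XBR^{-1/2}\|$, and $\tau_X=1+\sqrt{1+\beta/2}$.
If $32nh\tau_X^2\leq1$, the market is safe and
\[
J_N\leq(1+2h\tau_X^2)\,x_0^\top Xx_0\quad\text{for all $N$ and $x_0$.}
\]
\end{corollary}
\begin{proof}
Completion of squares gives, on every trajectory,
\begin{equation}
{\textstyle\sum_k}x_k^\top Qx_k+2\|u\|^2\leq x_0^\top Xx_0+(2+\beta)\|v\|^2 .
\label{eq:squares}
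\end{equation}
Taking $x_0=0$ and using $y=u-v$ shows $\tau\leq\tau_X$, so Proposition~\ref{prop:upper} applies.
Taking $v=0$ shows $2\|u^0\|^2\leq x_0^\top Xx_0$.

The stage payment is $2y_k^\top u_k=2|u_k|^2-2|v_k|^2-2v_k^\top y_k$.
Use \eqref{eq:squares} and \eqref{eq:bounds}, together with $\beta\leq2\tau_X^2$ and $\tau_X\geq2$:
\[
J_N-x_0^\top Xx_0\leq\beta\|v\|^2+2\|v\|\|y\|\leq\tfrac94h\tau_X^2\|y\|^2 .
\]
Since $\|y\|^2\leq\frac12(\frac{16}{15})^2x_0^\top Xx_0$, the claim follows.
\end{proof}

\subsection{The single-input case}
\label{sec:single}

We now set $m=1$.
We first show that the factor $n$ is needed, and then minimize the threshold over incentives.

\subsubsection{High Plant Order}

The instability below is caused by the followers' foresight alone.
The plant is stable without control, and it is optimally controlled when they are myopic.

\begin{proposition}[Many Competitors Destabilize a Stable Plant]
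\label{prop:example}
Let $\bar\tau>1$, and let $M\geq2\bar\tau^2$ be an integer.
There are a single-input plant of order at most $29M/\bar\tau^2$ with Schur stable $A$, and a weight $Q\succ0$, with the following properties for $R=1$.
The myopically optimal incentive has $\tau<\bar\tau$.
Under this incentive, $M$ identical followers with $\gamma_i=1$ have exactly one equilibrium for every horizon.
For some fixed $x_0$, the equilibrium value of $\max_{k<N}|x_k|$ grows exponentially in $N$.
\end{proposition}
\begin{proof}
Put $s=1/M$ and $c=2s-s^2$.
Since $M\geq3$, we have $\frac53s\leq c<2s$.
Also $c\bar\tau^2<1$.

We first construct real stable rational functions $w,f$ with $|w|^2+c|f|^2=1$ on the imaginary axis.
Up to sampling, $f$ will be the transfer function of the myopic loop, and the solutions of $w=-(1-s)$ will be poles of the equilibrium.
Since $w(\infty)=1$, the task is to turn the phase of $w$ by $\pi$ while keeping $|f|<\bar\tau$.

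\emph{Step 1: A polygon on the unit sphere of $\mathbb C^2$.}
Let $a=\sqrt{0.48}\,\bar\tau$ and $\ell=\lceil4M/\bar\tau^2\rceil\geq8$.
Then $\pi/\ell\leq0.8\,\bar\tau^2/M\leq ca^2<1$.
Hence some $\theta\in(0,\pi/4]$ satisfies
\begin{equation}
(1-ca^2)\sin(\pi/\ell)=ca^2\sin2\theta .
\label{eq:angle}
\end{equation}
Write $[f,\phi]$ for the unit vector $(w,\sqrt c\,f)^\top$ with $w=\sqrt{1-c|f|^2}\,e^{\ii\phi}$.
Let $\phi_r=r\pi/\ell$.
For $r=0,\dots,\ell-1$, traverse the three edges
\[
[0,\phi_r]\to[ae^{\ii\theta},\phi_r]\to[ae^{-\ii\theta},\phi_{r+1}]\to[0,\phi_{r+1}].
\]
Finish with the edge $[0,\pi]\to[b,\pi]$, where $1<b<\bar\tau$.
Denote the vertices by $\xi_0=(1,0)^\top,\xi_1,\dots,\xi_E$, with $E=3\ell+1$.

Consecutive vertices are distinct and have a real inner product.
For the middle edges this is \eqref{eq:angle}, and for the others it is immediate.
The unit vectors $q_j=(\xi_{j-1}-\xi_j)/|\xi_{j-1}-\xi_j|$ therefore satisfy
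\begin{equation}
(I-2\lambda q_jq_j^*)\xi_{j-1}=\xi_{j-1}+\lambda(\xi_j-\xi_{j-1})
\label{eq:reflect}
\end{equation}
for all $\lambda\in\mathbb C$.
Let $\Delta$ be the compact set of all points \eqref{eq:reflect} with $1\leq j\leq E$ and $|\lambda-\frac12|\leq\frac12$.
Every point $(w,\sqrt c\,f)^\top\in\Delta$ satisfies
\begin{equation}
w\neq0,\qquad1+f\neq0,\qquad|f|<\bar\tau .
\label{eq:avoid}
\end{equation}
To see this, note that on each edge $w$ and $f$ range over the discs whose diameters join their endpoint values.
Such a disc misses $0$ if the endpoints are nonzero and make an angle below $\pi/2$.
This holds for $w$, where the angle is at most $\pi/\ell$.
It also holds for $1+f$, whose vertex values have arguments in $(-\pi/4,\pi/4)$.
Finally, $|f|\leq\max(\sqrt2a,b)<\bar\tau$.

\emph{Step 2: One resonance per edge.}
For small $\varepsilon>0$, define
\begin{align*}
Y_j(z)&=\varepsilon^j\Bigl(\frac{q_jq_j^*}{z-\ii}+\frac{\bar q_jq_j^\top}{z+\ii}\Bigr),\\
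U_j(z)&=2\bigl(I+Y_j(z)\bigr)^{-1}-I .
\end{align*}
We have $Y_j+Y_j^*\succeq0$ for $\re z\geq0$, with equality on the imaginary axis away from $\pm\ii$.
Hence $\|(I+Y_j)^{-1}\|\leq1$ for $\re z\geq0$.
Thus $U_j$ is real rational of McMillan degree two, stable, unitary on the axis, and equal to $I$ at infinity.
Set
\[
\xi(z)=\begin{bmatrix}w(z)\\ \sqrt c\,f(z)\end{bmatrix}=U_E(z)\cdots U_1(z)\,\xi_0 .
\]
This is a real inner column of degree at most $2E$.

In the closed first quadrant, the second term of $Y_j$ has norm at most $\varepsilon$.
The resolvent identity gives, uniformly there,
\[
U_j=I-2\lambda_jq_jq_j^*+O(\varepsilon),\qquad
\lambda_j=\frac{\varepsilon^j}{z-\ii+\varepsilon^j}.
\]
Note that $|\lambda_j-\frac12|\leq\frac12$.
Given $z$ in this quadrant, choose $j\in\{1,\dots,E\}$ with
\[
\varepsilon^{j+1/2}\leq|z-\ii|\leq\varepsilon^{j-1/2},
\]
omitting the upper constraint if $j=1$ and the lower one if $j=E$.
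Then $|1-\lambda_r|\leq\sqrt\varepsilon$ for $r<j$, and $|\lambda_r|\leq\sqrt\varepsilon$ for $r>j$.
By \eqref{eq:reflect},
\begin{equation}
\xi(z)=\xi_{j-1}+\lambda_j(z)(\xi_j-\xi_{j-1})+O(\sqrt\varepsilon)
\label{eq:follow}
\end{equation}
uniformly in $z$.
By compactness of $\Delta$ and conjugate symmetry, for small $\varepsilon$ the functions $w,f$ satisfy \eqref{eq:avoid} on the whole closed right half-plane, including infinity.

The case $j=E$ of \eqref{eq:follow} also gives
\[
w(\ii+\varepsilon^E\zeta)\to-1+\frac{1-\sqrt{1-cb^2}}{1+\zeta}\qquad(\varepsilon\to0),
\]
locally uniformly on $\re\zeta>0$.
Since $b>1$ and $1-c=(1-s)^2$, the numerator exceeds $s$.
The limit therefore equals $-(1-s)$ at some $\zeta>0$.
By Hurwitz's theorem, we can fix $\varepsilon$ so small that, in addition,
\begin{equation}
w(z_0)=-(1-s)\quad\text{for some $z_0$ with }\re z_0>0 .
\label{eq:root}
\end{equation}

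\emph{Step 3: A Riccati equation.}
Take a minimal real realization
\[
w=1+H(zI-F)^{-1}G,\qquad f=K(zI-F)^{-1}G .
\]
The matrix $F$ is Hurwitz and has order at most $2E$.
Let $c\Pi_\star\succeq0$ be the observability Gramian of the corresponding realization of $\xi$.
A stable minimal realization $(F,G,C,D)$ of an inner function, with observability Gramian $W$, satisfies $D^\top C+G^\top W=0$ \cite[Ch.~13]{zhou}.
Here this reads $H=-cG^\top\Pi_\star$.
The Gramian equation thus becomes $\mathcal R(\Pi_\star)=0$, where
\[
\mathcal R(\Pi)=F^\top\Pi+\Pi F+K^\top K+c\,\Pi GG^\top\Pi .
\]
For $F_r=F+rGG^\top\Pi_\star$, the determinant lemma gives
\begin{align*}
\det(zI-F_r)&=\det(zI-F)\bigl(1-\tfrac rc(1-w(z))\bigr),\\
\det(zI-F+GK)&=\det(zI-F)\bigl(1+f(z)\bigr).
\end{align*}
By \eqref{eq:avoid}, the matrices $F_c$ and $F-GK$ are Hurwitz.
By \eqref{eq:root} and $c=s(2-s)$, the matrix $F_s$ has the unstable eigenvalue $z_0$.

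The solution of $\dot\Pi=\mathcal R(\Pi)$ with $\Pi(0)=0$ converges to $\Pi_\star$.
Indeed, Riccati flows preserve the semidefinite order and $\mathcal R(0)\succeq0$.
The solution therefore increases to a zero $\Pi_\infty\preceq\Pi_\star$ of $\mathcal R$.
The difference $\Sigma=\Pi_\infty-\Pi_\star$ satisfies
\[
F_c^\top\Sigma+\Sigma F_c+c\,\Sigma GG^\top\Sigma=0 .
\]
As $F_c$ is Hurwitz, $\Sigma\succeq0$, and hence $\Sigma=0$.

\emph{Step 4: The discrete-time game.}
For small $\delta>0$, let
\[
A=I+\delta(F-GK),\qquad B=\delta G,\qquad\Theta=2K^\top .
\]
Both $A$ and $A_\Theta=I+\delta F$ are Schur stable, and $A_\Theta$ is invertible.
The number $\tau$ is the maximum of $|f|$ on the circle $|1+\delta z|=1$.
On the Riemann sphere this circle tends to the imaginary axis, so $\tau<\bar\tau$ for small $\delta$.

In \eqref{eq:recursion}, put $S_i=s$, $\gamma_i=1$, and $P_{i,k}=s\Pi_k/\delta$.
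Then $Z_k=sG^\top\Pi_{k+1}$.
As long as $\Pi_{k+1}$ lies in a fixed bounded set, both $Z_kB$ and $B^\top P_{i,k+1}B$ are $O(\delta)$, so stage $k$ is regular.
Expanding the recursion gives
\begin{align}
A_k&=I+\delta(F+sGG^\top\Pi_{k+1})+O(\delta^2),\nonumber\\
\Pi_k&=\Pi_{k+1}+\delta\,\mathcal R(\Pi_{k+1})+O(\delta^2).
\label{eq:euler}
\end{align}
The remainders are $O(\delta^2)$ in $C^1$ on bounded sets.

The derivative of $\mathcal R$ at $\Pi_\star$ is the stable operator $\Sigma\mapsto F_c^\top\Sigma+\Sigma F_c$.
Choose an inner product in which it is strictly dissipative.
There are then a closed ball around $\Pi_\star$ and a constant $\kappa>0$ such that, for all small $\delta$, the map \eqref{eq:euler} has Lipschitz constant at most $1-\kappa\delta$ on the ball.
The map moves $\Pi_\star$ by $O(\delta^2)$.
It therefore preserves the ball and has a fixed point $\Pi_\star+O(\delta)$ in it.
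By Step 3 and the convergence of Euler's method on finite intervals, the iterates from $\Pi_N=0$ stay in a fixed bounded set and enter the ball after $O(1/\delta)$ steps.

Fix a sufficiently small $\delta$.
All stages are regular for every $N$, so the equilibrium is unique.
Moreover,
\[
\|A_k-A_\infty\|\leq C\varrho^{N-k},\qquad A_\infty=I+\delta F_s+O(\delta^2),
\]
with $C$ and $\varrho<1$ independent of $k$ and $N$.
The matrix $A_\infty$ has an eigenvalue $1+\delta z_0+o(\delta)$, which lies outside the unit circle.
Choose a real $x_0$ for which $|A_\infty^kx_0|$ grows exponentially.
If $\Lambda\geq1$ bounds the norms of $A_\infty$ and of all $A_k$, then
\[
|x_k-A_\infty^kx_0|\leq Ck\Lambda^k\varrho^{N-k}|x_0| .
\]
At $k=\lfloor\eta N\rfloor$ with a small fixed $\eta>0$, the right-hand side tends to zero.
Hence $|x_{\lfloor\eta N\rfloor}|$ grows exponentially in $N$.

\emph{Step 5: Making the incentive optimal.}
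Append one state, with dynamics $\chi_{k+1}=u_k-Kx_k$:
\[
\hat A=\begin{bmatrix}A&0\\-K&0\end{bmatrix},\quad
\hat B=\begin{bmatrix}B\\1\end{bmatrix},\quad
\hat K=\begin{bmatrix}K&0\end{bmatrix}.
\]
The matrix $\hat A$ is Schur stable.
Under the incentive $2\hat K^\top$, both $\tau$ and the followers' payoffs are unchanged, and the myopic loop is $\hat A_\Theta=\operatorname{diag}(A_\Theta,0)$.
Define $X_0$ and $\psi$ by
\begin{align*}
X_0&=A_\Theta^\top X_0A_\Theta+2K^\top K+I,\\
\psi^\top&=-2KA_\Theta^{-1}-B^\top X_0,
\end{align*}
and set
\[
X=\begin{bmatrix}X_0&\psi\\ \psi^\top&1+|\psi|^2\end{bmatrix},\quad
Q=\begin{bmatrix}I&\psi\\ \psi^\top&1+|\psi|^2\end{bmatrix}.
\]
Then $X\succeq Q\succ0$, and
\begin{align*}
X&=Q+2\hat K^\top\hat K+\hat A_\Theta^\top X\hat A_\Theta,\\
0&=2\hat K+\hat B^\top X\hat A_\Theta .
\end{align*}
These are the LQR optimality equations for the weights $(Q,2)$.
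So $2\hat K^\top$ is the myopically optimal incentive.
The order of the plant is at most
\[
2E+1=6\ell+3\leq24M/\bar\tau^2+9\leq29M/\bar\tau^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
If $n\geq87$, let $M=\lfloor n\bar\tau^2/29\rfloor\geq2\bar\tau^2$.
Proposition~\ref{prop:example} gives a plant of order at most $n$ and an unsafe market with $h=1/M$.
Hence $M^\star(\Theta)\geq M+1>n\bar\tau^2/29$.

If $n\leq86$, take the scalar plant with $B=R=1$ and $A=\sqrt{86/87}\,\bar\tau$, and let $\Theta=-2A$.
Then $A_\Theta=0$ and $\tau=A$.
Proposition~\ref{prop:lower} gives $M^\star(\Theta)\geq A^2\geq n\bar\tau^2/87$.
\end{proof}

The worst-case threshold thus jumps at unit peak gain.
Below it, even a monopolist is safe on plants of every order.
Arbitrarily close above it, the required number of followers grows linearly with the order.

\subsubsection{Unstable Plants}

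The leader can lower the threshold by choosing an incentive with a small $\tau$.
For an unstable plant there is a limit to this.
Let $\mu(A)=\prod_j\max(1,|\lambda_j(A)|)$, with the product taken over all eigenvalues.

\begin{corollary}[Competition Needed for Stabilization]
\label{cor:entropy}
Let $m=1$, let $(A,B)$ be stabilizable, and let $\mu(A)>1$.
Then
\[
\mu(A)^2\leq\min_\Theta M^\star(\Theta)\leq32n\,\mu(A)^2+1,
\]
where the minimum is over all $\Theta$ that satisfy Assumption~\ref{ass:stable}.
\end{corollary}
\begin{proof}
For such a plant, the infimum of $\|K(zI-A-BK)^{-1}B\|_\infty$ over stabilizing gains $K$ equals $\mu(A)$~\cite{fu}.
Every gain arises from some $\Theta$, so the claim follows from Theorem~\ref{thm:main}(b).
\end{proof}

The quantity $\mu(A)$ determines how finely a single-input plant must be quantized for quadratic stabilization~\cite{elia,fu}.
By Corollary~\ref{cor:entropy}, it also determines, up to a factor $O(n)$, how much competition guarantees that stabilization can be bought with a bilinear incentive.

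\section{Conclusion}

We have determined, up to an absolute constant in the worst case, how much competition justifies the myopic model of bilinear functional incentives.
No competition is needed if the peak complementary sensitivity is below one.
Otherwise, an effective number of $32n\tau^2$ followers gives a unique equilibrium that is stable and close to the myopic prediction, for all discount factors and all finite horizons.
The dependence on the plant order cannot be removed, even for stable plants under the myopically optimal incentive.

Three questions remain open.

\paragraph{Redesign of the incentive}
Proposition~\ref{prop:example} concerns the myopically optimal incentive, and its plants have widely separated time scales.
We do not know whether a nearly optimal incentive can always avoid the factor $n$, or whether that factor is needed in Corollary~\ref{cor:entropy}.

\paragraph{Tacit collusion}
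A cartel whose members share a discount factor acts as one follower with the sum of their shares, so our bounds cover it.
Contracts without an end date may also admit equilibria sustained by threats, which our finite-horizon analysis does not address.

\paragraph{Incomplete information}
We have assumed that the followers know one another's parameters.
Without this knowledge their inputs also act as signals, and the threshold may change.

\end{document}
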